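# A Short Proof of the GLRT Optimality Criterion for Finite Families of Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*—Locke and Paschalidis state a necessary and sufficient condition for the Generalized Likelihood Ratio Test (GLRT) between two finite families of finite-state Markov chains to be asymptotically optimal. Their argument invokes Sanov's theorem for Markov chains and the optimality of Hoeffding's test. We prove both directions of the criterion, and its error bounds, from the law of large numbers. The main step pads the observed transition counts by a bounded amount, so that the decision of the GLRT implies an exact inequality between relative entropies. The proof covers positive thresholds and positive transition matrices, and it admits zero entries under an explicit support condition. The constraint on the Type-I exponent is taken to be non-strict. Examples show that the criterion is false if this constraint is strict or if zero entries are unrestricted.

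*Index Terms*—Composite hypothesis testing, generalized likelihood ratio test, Markov chains, error exponents, source localization.

## I. INTRODUCTION

Locating a hazardous release from sensor readings can be reduced to decisions between pairs of release scenarios. In the model of Locke and Paschalidis [1], each scenario is a finite family of Markov chains and each decision is made by the *Generalized Likelihood Ratio Test (GLRT)*. Their main theorem [1, Theorem V.2] describes when this test has the best Type-II error exponent among all tests with a prescribed Type-I exponent.

The argument in [1] treats the sufficiency of the condition and rests on two imported results: Sanov's theorem for Markov chains [2] and the optimality of Hoeffding's test [3]. A complete proof along those lines must also deal with boundary effects. An empirical pair measure is only approximately shift invariant, and it determines the GLRT statistic only up to a term from the initial state. Moreover, the two large deviation bounds concern the closure and the interior of a set, and these have to be reconciled.

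We work with a modified empirical measure. We close the observed path into a loop and add a fixed multiple of a pair distribution that favors the null hypothesis. This changes log-likelihoods by a bounded amount, yet it outweighs all the boundary terms. The contributions are as follows.

1) We prove both directions of the criterion from two short lemmas. The only limit theorem in the proof is the law of large numbers. No large deviation principle, eigenvalue analysis, estimate of the size of a type class, or earlier optimality result is needed.
2) The same proof gives the exact Type-II exponent of the GLRT, whether or not the test is optimal.
3) We make the hypotheses explicit. Both results hold for positive thresholds and positive transition matrices, and more generally under Assumption 1 below, with a non-strict Type-I constraint. The statement printed in [1] has a strict constraint and is silent on zero entries. We show that it needs amending on both points.

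Section II reviews earlier work and Section III sets up the problem. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. The entire proof of the main theorem is in Appendix A.

*Notational Conventions:* Logarithms are natural, $\log 0=-\infty$, and $\inf\emptyset=\infty$. Matrices are set in bold capitals. The support of a nonnegative matrix is the set of positions of its positive entries, viewed as a directed graph. A sum weighted by the entries of a matrix runs over its support only.

## II. RELATED WORK

Hoeffding [4] proved the asymptotic optimality of the relative entropy test for independent observations. Boza [5] treated finite Markov chains by means of Whittle's counting formula. The necessary and sufficient condition for optimality of the GLRT originates with Zeitouni, Ziv, and Merhav [3]. Paschalidis and Guo [6] analyzed composite hypotheses with independent observations, and [1] extends that analysis to Markov chains. We claim no novelty for the criterion itself.

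The version of Sanov's theorem used in [1] is developed in [2, Section 3.1.3] for strictly positive matrices, starting from the Gärtner–Ellis theorem. A combinatorial route, based on the sizes of Markov type classes, is due to Davisson, Longo, and Sgarro [7] and Natarajan [8], and was streamlined by Vidyasagar [9]. Our proof needs neither route. Grootveld, Chen, and Gandikota [10] recently simplified the analysis of Hoeffding's test in a different regime, with independent observations and a fixed Type-I level.

Several of our steps are borrowed. Lemma A.1 is the change of measure behind the strong converse of Stein's lemma, and its use for error exponents is classical [11], [12]. Closing a path to obtain a shift invariant measure appears in [8], [9]. Summing over polynomially many empirical measures is standard in the method of types [13], and pseudo-counts are a familiar device in estimation. A strict feasibility condition similar in spirit to Assumption 1 occurs in [14]. The step we have not seen elsewhere is the choice of pseudo-counts that gives the exact inclusion in Lemma A.2(b).

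## III. PROBLEM FORMULATION

Let $\Sigma$ be an alphabet of $s$ symbols. Scenarios $L_i$ and $L_j$ are described by disjoint, finite, nonempty index sets $\Omega_i$ and $\Omega_j$. Each index $\theta$ carries a stochastic matrix $\boldsymbol\Pi_\theta=(\pi_\theta(u,v))_{u,v\in\Sigma}$. We reserve the letters $\phi,\phi'$ for elements of $\Omega_j$ and omit the sensor index of [1].

As in [1], the initial state $y_0$ is known. A sequence $\mathbf y=(y_1,\dots,y_n)$ has probability
$$P_\theta(\mathbf y)=\prod_{t=1}^n\pi_\theta(y_{t-1},y_t).$$
A *test* $\mathscr S$ is a sequence of sets $\mathscr S_n\subseteq\Sigma^n$ on which $L_i$ is declared. The GLRT with threshold $\lambda$ is
$$\mathscr G_n=\Big\{\mathbf y:\ \max_{\theta\in\Omega_i}p_\theta P_\theta(\mathbf y)\ge e^{n\lambda}\max_{\phi\in\Omega_j}p_\phi P_\phi(\mathbf y)\Big\}.\tag{1}$$
In [1] the weight $p_\theta$ is the stationary probability of $y_0$ under $\boldsymbol\Pi_\theta$. We allow any fixed weights in $(0,1]$.

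For a sequence $\mathscr E$ of sets $\mathscr E_n\subseteq\Sigma^n$, put
$$e_\theta(\mathscr E)=-\limsup_{n\to\infty}\frac1n\log P_\theta(\mathscr E_n).$$
The Type-I exponents of $\mathscr S$ are $e_\phi(\mathscr S)$ for $\phi\in\Omega_j$. Its Type-II exponents are $e_\theta(\mathscr S^c)$ for $\theta\in\Omega_i$, where $\mathscr S^c$ is the sequence of complements.

**Definition 1**
*A test $\mathscr S$ is feasible if $e_\phi(\mathscr S)\ge\lambda$ for all $\phi\in\Omega_j$. It is optimal if it is feasible and $e_\theta(\mathscr S^c)\ge e_\theta(\mathscr T^c)$ for every feasible test $\mathscr T$ and every $\theta\in\Omega_i$.*

This is [1, Definition 2] with $e_\phi(\mathscr S)\ge\lambda$ in place of $e_\phi(\mathscr S)>\lambda$. The non-strict bound is the one that [1, Theorem V.2] asserts for the GLRT, and Section V-A shows that the change is needed.

Let $\mathscr M$ be the set of *shift invariant* probability distributions $\mathbf Q$ on $\Sigma\times\Sigma$, meaning those whose two marginals agree. Write $q(u)$ for the common marginal and $q(v|u)=Q(u,v)/q(u)$. Define
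$$I_\theta(\mathbf Q)=\sum_{u,v}Q(u,v)\log\frac{q(v|u)}{\pi_\theta(u,v)},$$
which is $I_2(\mathbf Q|\boldsymbol\Pi_\theta)$ in [1]. It is an average of relative entropies, so it is nonnegative. It is finite exactly when the support of $\mathbf Q$ lies in that of $\boldsymbol\Pi_\theta$. On the set of such $\mathbf Q$ it is continuous, because $x\log x$ is continuous on $[0,1]$.

Put $J=\min_{\phi\in\Omega_j}I_\phi$ and $K=\min_{\theta\in\Omega_i}I_\theta$, and define the following subsets of $\mathscr M$:
$$\mathscr A=\{J<\lambda\},\qquad \mathscr D=\{J<\lambda+K\},\qquad \mathscr C=\mathscr D\setminus\mathscr A.$$
These are the sets $\mathscr A_{ijk}$, $\mathscr D_{ijk}$, and $\mathscr C_{ijk}$ of [1]. Since $K\ge0$, we have $\mathscr D=\mathscr A\cup\mathscr C$.

Call $\mathbf Q\in\mathscr M$ *irreducible* if its support is a strongly connected graph on all of $\Sigma$.

**Assumption 1**
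*For each $\phi\in\Omega_j$ there is an irreducible $\mathbf R_\phi\in\mathscr M$ such that*
$$I_\phi(\mathbf R_\phi)<\lambda+I_\theta(\mathbf R_\phi)<\infty,\qquad\forall\theta\in\Omega_i.\tag{2}$$

The assumption holds automatically if $\lambda>0$ and all transition probabilities are positive. Take $\mathbf R_\phi$ to be the stationary distribution of two consecutive states under $\boldsymbol\Pi_\phi$, for which $I_\phi(\mathbf R_\phi)=0$. The same choice works if $\lambda>0$ and the matrices are irreducible with a common support. Periodic chains are allowed.

## IV. OPTIMALITY OF THE GLRT

Our main result is [1, Theorem V.2], together with the exact Type-II exponent. It is proven in Appendix A.

**Theorem IV.1** *Let Assumption 1 hold; for instance, let $\lambda>0$ and let all transition probabilities be positive. Then the GLRT is optimal in the sense of Definition 1 if and only if*
$$\inf_{\mathscr C}I_\theta\ \ge\ \inf_{\mathscr A}I_\theta,\qquad\forall\theta\in\Omega_i.\tag{3}$$
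*Whether or not (3) holds, for all $\phi\in\Omega_j$ and $\theta\in\Omega_i$,*
$$e_\phi(\mathscr G)\ge\lambda,\qquad e_\theta(\mathscr G^c)=\inf_{\mathscr D}I_\theta.\tag{4}$$
*In particular, (3) implies $e_\theta(\mathscr G^c)=\inf_{\mathscr A}I_\theta$ for all $\theta\in\Omega_i$.*

The theorem also holds when $y_0$ is observed but random, with a law that is positive on $\Sigma$ under each hypothesis. Every exponent is then the minimum over $y_0$ of the conditional exponents, and the exponent bounds of Appendix A do not depend on $y_0$.

If only the connectivity part of Assumption 1 is kept, at most countably many thresholds are lost. Appendix B gives the small change to the proof.

**Proposition IV.2** *Suppose that, for each $\phi\in\Omega_j$, the transitions allowed simultaneously by $\boldsymbol\Pi_\phi$ and by all $\boldsymbol\Pi_\theta$, $\theta\in\Omega_i$, form a strongly connected graph on $\Sigma$. Then (3) is necessary for optimality of the GLRT at every real $\lambda$. All conclusions of Theorem IV.1 hold for $\lambda$ outside a countable set.*

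## V. COUNTEREXAMPLES

The following examples explain the hypotheses and play no part in the proofs. In each one, $\Omega_i=\{\theta\}$, $\Omega_j=\{\phi\}$, both matrices are irreducible, and the weights are the stationary ones used in [1].

### A. A Strict Type-I Constraint

Let $\Sigma=\{0,1\}$. Let both rows of $\boldsymbol\Pi_\phi$ be $(1/2,1/2)$ and both rows of $\boldsymbol\Pi_\theta$ be $(1/4,3/4)$. Write $\mathbf Q_r$ for the product distribution with marginals $(1-r,r)$, and take $\lambda=I_\phi(\mathbf Q_{3/4})>0$.

For $1/2\le r<3/4$ we have $\mathbf Q_r\in\mathscr A$, and $I_\theta(\mathbf Q_r)\to0$ as $r\uparrow3/4$. Hence (3) holds. Under $P_\theta$ the log-likelihood ratio is a sum of independent, identically distributed, nonconstant terms of mean $\lambda$, so $P_\theta(\mathscr G_n)\to1/2$ by the central limit theorem. Lemma A.1 with $\mathbf Q=\mathbf Q_{3/4}$ then gives $e_\phi(\mathscr G)\le\lambda$. Thus the GLRT violates the strict constraint although (3) holds.

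### B. An Exceptional Threshold

Let $\Sigma=\{0,1\}$, $y_0=1$, $\lambda=\log4$, and
$$\boldsymbol\Pi_\theta=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \boldsymbol\Pi_\phi=\begin{pmatrix}1/2&1/2\\1/8&7/8\end{pmatrix}.$$
Then $p_\theta=1/2$ and $p_\phi=4/5$. The only $\mathbf Q\in\mathscr M$ with $I_\theta(\mathbf Q)<\infty$ is uniform on $\{(0,1),(1,0)\}$. It has $I_\theta=0$ and $I_\phi=\lambda$, so it lies outside $\mathscr D$. Both sides of (3) are therefore infinite, and (3) holds.

For even $n$ the alternating sequence has $P_\theta=1$ and $P_\phi=4^{-n}$, so (1) declares $L_j$ on it. Hence $e_\theta(\mathscr G^c)=0$. The test that declares $L_i$ exactly on the alternating sequence is feasible and has no Type-II error. Sufficiency fails, so the exceptional set in Proposition IV.2 can be nonempty.

### C. Supports Without Connectivity

Let $\Sigma=\{0,1,2\}$ and $y_0=0$. Let row $0$ be $(0,1,0)$ in $\boldsymbol\Pi_\phi$ and $(0,0,1)$ in $\boldsymbol\Pi_\theta$, and let all other rows be uniform. The first observation reveals the scenario, so the GLRT never errs and is optimal.

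If $I_\phi(\mathbf Q)$ and $I_\theta(\mathbf Q)$ are both finite, shift invariance confines $\mathbf Q$ to $\{1,2\}^2$. Then $I_\phi(\mathbf Q)=I_\theta(\mathbf Q)\ge\log(3/2)$. For $0<\lambda\le\log(3/2)$ it follows that $\inf_{\mathscr A}I_\theta=\infty$, while the uniform distribution on $\{1,2\}^2$ lies in $\mathscr C$ and has finite $I_\theta$. Necessity fails on a whole interval of thresholds.

## VI. CONCLUSIONS

Under Assumption 1 and a non-strict Type-I constraint, the optimality criterion of [1] follows from one change of measure and one bounded modification of the transition counts. The first limits what any feasible test can achieve, and also what the GLRT achieves. The second shows that both limits are attained, through bounds valid at every sample size. Like [1], we treat finite families of chains only.

## APPENDIX A
## PROOF OF THEOREM IV.1

Let $\mathbf N_{\mathbf y}$ be the matrix counting the $n$ transitions of $y_0,y_1,\dots,y_n$. For irreducible $\mathbf Q\in\mathscr M$, let $P_{\mathbf Q}$ be the law of the chain started at $y_0$ with transition probabilities $q(v|u)$.

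We use the law of large numbers in the following form: $\mathbf N_{\mathbf y}/n\to\mathbf Q$ almost surely under $P_{\mathbf Q}$. This is [15, Theorem 1.10.2] for the chain of consecutive pairs. It gives, for every $\theta\in\Omega_i\cup\Omega_j$,
$$\frac1n\log\frac{P_{\mathbf Q}(\mathbf y)}{P_\theta(\mathbf y)}=\sum_{u,v}\frac{N_{\mathbf y}(u,v)}{n}\log\frac{q(v|u)}{\pi_\theta(u,v)}\ \longrightarrow\ I_\theta(\mathbf Q)\quad P_{\mathbf Q}\text{-a.s.}\tag{5}$$
This includes the case $I_\theta(\mathbf Q)=\infty$, in which the chain eventually makes a transition that $\boldsymbol\Pi_\theta$ forbids.

**Lemma A.1** *Let $\mathbf Q\in\mathscr M$ be irreducible and $\theta\in\Omega_i\cup\Omega_j$. If $e_\theta(\mathscr E)>I_\theta(\mathbf Q)$, then $P_{\mathbf Q}(\mathscr E_n)\to0$.*

*Proof:* Choose $r$ with $I_\theta(\mathbf Q)<r<e_\theta(\mathscr E)$. Then
$$P_{\mathbf Q}(\mathscr E_n)\le P_{\mathbf Q}\big[P_{\mathbf Q}(\mathbf y)>e^{nr}P_\theta(\mathbf y)\big]+e^{nr}P_\theta(\mathscr E_n).$$
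The first term tends to zero by (5), and the second by the choice of $r$. ∎

We now pad the counts. Fix $c>0$ such that all weights and all nonzero transition probabilities are at least $e^{-c}$. Put
$$\delta=\min_{\theta\in\Omega_i,\ \phi\in\Omega_j}\big[\lambda+I_\theta(\mathbf R_\phi)-I_\phi(\mathbf R_\phi)\big]>0,\qquad m=\frac{s(c+|\lambda|)}{\delta}.$$
Given $\mathbf y$, let $\phi=\phi(\mathbf y)$ maximize $p_\phi P_\phi(\mathbf y)$ over $\Omega_j$. Let $\mathbf B$ count the transitions of a shortest path from $y_n$ to $y_0$ in the support of $\mathbf R_\phi$, one such path being fixed for each pair $(\phi,y_n)$. The path has at most $s-1$ steps. Define
$$\mathbf M_{\mathbf y}=\mathbf N_{\mathbf y}+\mathbf B+m\mathbf R_\phi,\qquad \mathbf Q_{\mathbf y}=\mathbf M_{\mathbf y}/\ell,\tag{6}$$
where $\ell\ge n$ is the sum of the entries of $\mathbf M_{\mathbf y}$.

Since $\mathbf N_{\mathbf y}+\mathbf B$ counts the transitions of a closed walk, $\mathbf Q_{\mathbf y}$ is shift invariant. It is irreducible because $\mathbf R_\phi$ is. By (2), the added mass $\mathbf B+m\mathbf R_\phi$ lies on transitions allowed by $\boldsymbol\Pi_\theta$ for every $\theta\in\Omega_i\cup\{\phi\}$.

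**Lemma A.2** *Let $\kappa_n=s|\Omega_j|(n+1)^{s^2}e^{(s+m)c}$.*

*(a) For every set $\Gamma\subseteq\mathscr M$, every $\theta\in\Omega_i$, and every $\phi'\in\Omega_j$,*
$$P_\theta[\mathbf Q_{\mathbf y}\in\Gamma]\le\kappa_ne^{-n\inf_\Gamma I_\theta},\qquad P_{\phi'}[\mathbf Q_{\mathbf y}\in\Gamma]\le\kappa_ne^{-n\inf_\Gamma J}.$$

*(b) If $\mathbf y\notin\mathscr G_n$, then $\mathbf Q_{\mathbf y}\in\mathscr D$.*

*Proof:* Throughout, $\phi=\phi(\mathbf y)$.

(a) Put $w(\mathbf y)=P_{\mathbf Q_{\mathbf y}}(\mathbf y)$. The triple $(\phi,y_n,\mathbf N_{\mathbf y})$ determines $\mathbf Q_{\mathbf y}$, so $w$ sums to at most $1$ over the sequences that share a triple. Counting triples gives
$$\sum_{\mathbf y}w(\mathbf y)\le s|\Omega_j|(n+1)^{s^2}.\tag{7}$$
Let $\theta\in\Omega_i\cup\{\phi\}$ and suppose $P_\theta(\mathbf y)>0$. Then
$$nI_\theta(\mathbf Q_{\mathbf y})\le\sum_{u,v}M_{\mathbf y}(u,v)\log\frac{q_{\mathbf y}(v|u)}{\pi_\theta(u,v)}\le\log\frac{w(\mathbf y)}{P_\theta(\mathbf y)}+(s-1+m)c.$$
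The first inequality holds because the sum equals $\ell I_\theta(\mathbf Q_{\mathbf y})$. The second holds because each unit of added mass contributes at most $c$. Hence
$$P_\theta(\mathbf y)\le e^{(s-1+m)c}\,e^{-nI_\theta(\mathbf Q_{\mathbf y})}\,w(\mathbf y),\tag{8}$$
which is also true if $P_\theta(\mathbf y)=0$. Summing (8) over the $\mathbf y$ with $\mathbf Q_{\mathbf y}\in\Gamma$ and using (7) gives the first bound. For the second, the choice of $\phi$ gives $P_{\phi'}(\mathbf y)\le e^cP_\phi(\mathbf y)$. Apply (8) with $\theta=\phi$, use $I_\phi\ge J$, and sum in the same way.

(b) By (1), $p_\theta P_\theta(\mathbf y)<e^{n\lambda}p_\phi P_\phi(\mathbf y)$ for all $\theta\in\Omega_i$. In particular $P_\phi(\mathbf y)>0$, so $I_\phi(\mathbf Q_{\mathbf y})$ is finite. It suffices to show that $I_\phi(\mathbf Q_{\mathbf y})<\lambda+I_\theta(\mathbf Q_{\mathbf y})$ for each $\theta\in\Omega_i$, and we may assume that the right side is finite. Then
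$$\ell\big[I_\phi(\mathbf Q_{\mathbf y})-I_\theta(\mathbf Q_{\mathbf y})-\lambda\big]=\sum_{u,v}M_{\mathbf y}(u,v)\Big[\log\frac{\pi_\theta(u,v)}{\pi_\phi(u,v)}-\lambda\Big].\tag{9}$$
The right side is linear in $\mathbf M_{\mathbf y}$, and the three terms of (6) contribute as follows:

- $\mathbf N_{\mathbf y}$ contributes $\log(P_\theta(\mathbf y)/P_\phi(\mathbf y))-n\lambda<\log(p_\phi/p_\theta)\le c$;
- $\mathbf B$ contributes at most $(s-1)(c+|\lambda|)$;
- $m\mathbf R_\phi$ contributes $m[I_\phi(\mathbf R_\phi)-I_\theta(\mathbf R_\phi)-\lambda]\le-m\delta=-s(c+|\lambda|)$.

The total is negative. ∎

We can now prove the theorem. For $\theta\in\Omega_i$ write
$$a_\theta=\inf_{\mathscr A}I_\theta,\qquad d_\theta=\inf_{\mathscr D}I_\theta=\min\Big\{a_\theta,\ \inf_{\mathscr C}I_\theta\Big\}.$$

*Step 1: Attainable exponents.* The GLRT is feasible, since summing the inequality in (1) over $\mathscr G_n$ gives
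$$p_\phi P_\phi(\mathscr G_n)\le e^{-n\lambda}\sum_{\theta\in\Omega_i}p_\theta P_\theta(\mathscr G_n)\le|\Omega_i|e^{-n\lambda},\qquad\forall\phi\in\Omega_j.$$
The test $\mathscr H_n=\{\mathbf y:\mathbf Q_{\mathbf y}\notin\mathscr A\}$ is also feasible, by the second bound of Lemma A.2(a) with $\Gamma=\mathscr M\setminus\mathscr A$. The first bound with $\Gamma=\mathscr A$ and with $\Gamma=\mathscr D$, together with part (b), gives
$$e_\theta(\mathscr H^c)\ge a_\theta,\qquad e_\theta(\mathscr G^c)\ge d_\theta.\tag{10}$$

*Step 2: The infima $a_\theta$ and $d_\theta$ may be taken over irreducible $\mathbf Q$.* Let $\mathbf Q$ lie in $\mathscr A$ or in $\mathscr D$, and let $\phi$ attain $J(\mathbf Q)$. For $0<t<1$ the distribution $\mathbf Q_t=(1-t)\mathbf Q+t\mathbf R_\phi$ is irreducible. For each $\theta\in\Omega_i\cup\{\phi\}$ we have $I_\theta(\mathbf Q_t)\to I_\theta(\mathbf Q)$ as $t\downarrow0$. This follows from continuity if $I_\theta(\mathbf Q)$ is finite, and otherwise both sides are infinite. Since $J\le I_\phi$, the strict inequality defining the set in question persists for small $t$.

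*Step 3: Converse bounds.* Let $\mathbf Q$ be irreducible and let $\phi$ attain $J(\mathbf Q)$. We claim that $P_{\mathbf Q}(\mathscr S_n)\to0$ in each of two cases.

- *$\mathbf Q\in\mathscr A$ and $\mathscr S$ is any feasible test.* Here $e_\phi(\mathscr S)\ge\lambda>I_\phi(\mathbf Q)$, so Lemma A.1 applies.
- *$\mathbf Q\in\mathscr D$ and $\mathscr S=\mathscr G$.* Here $I_\phi(\mathbf Q)$ is finite. By (5), for every $\theta\in\Omega_i$,
$$\frac1n\log\frac{p_\theta P_\theta(\mathbf y)}{p_\phi P_\phi(\mathbf y)}\to I_\phi(\mathbf Q)-I_\theta(\mathbf Q)<\lambda\quad P_{\mathbf Q}\text{-a.s.},$$
so almost surely $\mathbf y\notin\mathscr G_n$ for all large $n$.

In both cases $P_{\mathbf Q}(\mathscr S_n^c)\to1$, so Lemma A.1 forces $e_\theta(\mathscr S^c)\le I_\theta(\mathbf Q)$ for all $\theta\in\Omega_i$. Taking infima and using Step 2,
$$e_\theta(\mathscr S^c)\le a_\theta\ \text{ for every feasible }\mathscr S,\qquad e_\theta(\mathscr G^c)\le d_\theta.\tag{11}$$

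By (10) and (11), the largest Type-II exponent of a feasible test at $\theta$ is $a_\theta$. The GLRT is feasible and has exponent exactly $d_\theta$, which proves (4). It is therefore optimal if and only if $d_\theta=a_\theta$ for all $\theta\in\Omega_i$, and this is (3). ∎

## APPENDIX B
## PROOF OF PROPOSITION IV.2

Let $\mathbf R_\phi$ be the stationary pair distribution of any stochastic matrix whose support is the graph in the hypothesis. It is irreducible, and $I_\theta(\mathbf R_\phi)$ is finite for all $\theta\in\Omega_i\cup\{\phi\}$. Take $m=1$ in (6).

The first inequality in (2) was used only for Lemma A.2(b), and hence only for the second bound in (10). The feasibility of $\mathscr G$ and $\mathscr H$, the first bound in (10), and (11) all remain valid. If (3) fails at $\theta$, then $e_\theta(\mathscr G^c)\le d_\theta<a_\theta\le e_\theta(\mathscr H^c)$. This proves necessity.

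Now write $\mathscr D(\lambda)$ and $d_\theta(\lambda)$ to display the threshold. With $m=1$, the right side of (9) is less than the constant $c+s(c+|\lambda|)$. Since $\ell\ge n$, for every $\varepsilon>0$ and all large $n$, the condition $\mathbf y\notin\mathscr G_n$ implies $\mathbf Q_{\mathbf y}\in\mathscr D(\lambda+\varepsilon)$. Lemma A.2(a) and (11) give
$$d_\theta(\lambda+\varepsilon)\le e_\theta(\mathscr G^c)\le d_\theta(\lambda).$$
The finitely many functions $d_\theta:\mathbb R\to[0,\infty]$ are nonincreasing, so they are all continuous outside a countable set. At each remaining $\lambda$, letting $\varepsilon\downarrow0$ restores the second bound in (10), and the proof ends as in Appendix A. ∎
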